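# A Short Proof of the Loss Path Kernel Bound for Gradient Flow through Permutation Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang, Huang, Han, Suzuki and Mazumdar (2025) bound the generalization gap of gradient flow by a term built from the loss path kernel (LPK) plus a remainder. We give a short proof of their theorem. The main observation is that full-batch training ignores the order of the data. Averaging over all orders reduces the gap to a sum of independent terms and one double martingale, so no kernel concentration, kernel function class or dyadic partition of the sample is needed. Together with a standard bound over a ball, this yields every stated rate, even with the kernel term deleted. The original statement leaves its constants unspecified. Ours depend only on the regularity of the loss, except that the rate $\sqrt{T/n}$ carries the number of parameters in the non-convex case, and either that number or the confidence level in the convex case. Two examples show that these dependences are necessary.

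## 1 Introduction

Models trained by gradient methods often generalize better than the size of their hypothesis class suggests. Algorithm-dependent bounds try to explain this through the training dynamics. Chen et al. [7, Theorem 5.2] give such a bound for gradient flow (GF) on bounded, Lipschitz and smooth losses. Its leading term $\Gamma$ is computed from the loss path kernel of [6].

Their proof has many stages. It derives concentration of the kernel trace from stability, compares kernels trained on different samples, bounds the Rademacher complexity of a union of kernel balls by decoupling, and discretizes the radius. One could instead start from the general theory of stable algorithms [4, 10, 14], but this moves the difficulty into a substantial concentration theorem.

In this work, we use a property that neither route exploits: GF is a symmetric function of its sample. Our contributions are the following.

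- We prove a high-probability bound for symmetric stable algorithms from one averaging identity and two uses of an elementary martingale inequality (Lemma 4.4).
- We deduce the theorem of [7] for strongly convex, convex and non-convex losses (Corollary 5.3), through an explicit bound that does not contain $\Gamma$ (Theorem 5.2). Appendices A–C contain the whole proof and import no lemma from [7].
- We show that the theorem is false if its $O(\sqrt{T/n})$ constants may depend only on the Lipschitz and smoothness parameters (Section 6). These examples settle how the statement must be read and play no part in its proof.

## 2 Related Work

**Stability and high-probability bounds.** Uniform stability is due to Bousquet and Elisseeff [3]. Feldman and Vondrák [9, 10] obtained nearly optimal tails for $\alpha$-stable algorithms. The shortest earlier proof we know is by Bousquet, Klochkov and Zhivotovskiy [4], whose stability term is $\alpha\ln n\ln(1/\delta)$. They pass to resampled losses, telescope over nested dyadic partitions, and combine two moment inequalities on every block. Nguyen-Cung and Nguyen removed the factor $\ln n$, by counting fixed points of a random map on the cube [14] and by weak-type interpolation [15]. Lemma 4.4 has $\sqrt{\ln n}$ in its place and requires symmetry, so its advantage over [14, 15] lies only in its proof. Like [4], it telescopes conditional expectations.

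**Permutation arguments.** Averaging over reorderings and then applying Jensen's inequality goes back to Hoeffding's treatment of U-statistics [12]. Aden-Ali et al. [1] combine symmetry with martingales to turn leave-one-out guarantees into risk bounds for an aggregated predictor. We have not seen our identity (6) in earlier work.

**Gradient methods and lower bounds.** Lemma 4.3 is the estimate of [7, Lemma 4.3], a continuous-time version of [11]. We reprove its three cases in one calculation. Our non-convex example realizes overfitting by majority vote, familiar from adaptive data analysis [2], as a smooth flow. Our convex example borrows directions indexed by a code from [8], and the idea of storing the sample in the iterate from [17]. See [5] for recent lower bounds on gradient descent for convex Lipschitz losses.

## 3 Notation and Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mu$, and let $\ell(w,z)$ be a measurable loss with parameter $w\in\mathbb R^p$. Write $L_\mu(w)=\mathbb E_z\ell(w,z)$ and $L_S(w)=\frac1n\sum_i\ell(w,z_i)$. The generalization gap of an algorithm $\mathcal A$ is
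$$G=L_\mu(\mathcal A(S))-L_S(\mathcal A(S)).$$
GF solves $\dot w_t=-\nabla L_S(w_t)$ from a fixed $w_0$ and returns $w_T$ at a fixed time $T>0$. Throughout, $\delta\in(0,1)$ and
$$k=\ln(e/\delta)>1.$$
The symbol $\tilde O$ hides logarithmic factors in $n$ and $1/\delta$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

Hoeffding's lemma [12] says that a centered variable confined to an interval of length $c$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2c^2/8}$. McDiarmid's inequality [13] concerns a function of $S$ that moves by at most $1/n$ when one point is replaced. Such a function exceeds its mean by more than $\sqrt{k/(2n)}$ with probability at most $e^{-k}$. We use two further standard facts. A proof of the first is included in Appendix B.

**Lemma 3.1** (Rio [16]). *If $q\ge2$ and $X_1,\dots,X_N$ are bounded martingale differences, then $\|\sum_iX_i\|_q^2\le(q-1)\sum_i\|X_i\|_q^2$.*

**Theorem 3.2** (Dudley; [18, Theorem 8.1.3]). *Let $(X_w)$ be a centered process with continuous paths on a totally bounded metric space $(B,d)$. Suppose $\mathbb Ee^{\lambda(X_w-X_{w'})}\le e^{\lambda^2d(w,w')^2/2}$ for all $\lambda,w,w'$. Then*
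$$\mathbb E\sup_{w\in B}X_w\le C_0\int_0^\infty\sqrt{\ln N(u)}\,du,$$
*where $N(u)$ is the covering number of $B$ at radius $u$ and $C_0$ is an absolute constant.*

### 3.1 Loss Path Kernel and the Target Bound

The LPK and the leading term of [7] are
$$\mathsf K_T(z,z')=\int_0^T\langle\nabla\ell(w_t,z),\nabla\ell(w_t,z')\rangle\,dt,\qquad
\Gamma=\frac2{n^2}\sqrt{\sum_{i,j}\mathsf K_T(z_i,z_j)}\sqrt{\sum_i\mathsf K_T(z_i,z_i)}.$$
For an $L$-Lipschitz, $\beta$-smooth loss with values in $[0,1]$, Theorem 5.2 of [7] asserts that, with probability at least $1-\delta$,
$$G\le\Gamma+\epsilon+3\sqrt{\frac{\ln(4n/\delta)}{2n}},\tag{1}$$
where
$$\epsilon=\begin{cases}\tilde O(\sqrt T\,n^{-3/4}),&\gamma\text{-strongly convex (S.C.)},\\
\min\{\tilde O(Tn^{-3/4}),\,O(\sqrt{T/n})\},&\text{convex},\\
\min\{\tilde O(e^{T/2}n^{-3/4}),\,O(\sqrt{T/n})\},&\text{non-convex}.\end{cases}\tag{2}$$
The factor $e^{T/2}$ arises there as $e^{\beta T/2}$, with $\beta$ suppressed between their Lemmas 4.4 and 4.5. We cover both exponents.

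Since $\frac d{dt}L_S(w_t)=-\|\dot w_t\|^2$, we have
$$\frac1{n^2}\sum_{i,j}\mathsf K_T(z_i,z_j)=\int_0^T\|\dot w_t\|^2dt=L_S(w_0)-L_S(w_T)\le1.\tag{3}$$
In particular, $0\le\Gamma\le2L\sqrt{T/n}$.

## 4 Uniform Stability of Gradient Flow and Concentration of the Gap

### 4.1 Uniform Stability of Gradient Flow

**Definition 4.1.** A deterministic algorithm $\mathcal A$ is *$\alpha$-stable* if $|\ell(\mathcal A(S),z)-\ell(\mathcal A(S'),z)|\le\alpha$ for all $z$ and all $S,S'$ differing in one point. It is *symmetric* if reordering $S$ does not change $\mathcal A(S)$.

**Assumption 4.2.** There is a convex set $\mathcal W\subseteq\mathbb R^p$ that contains the GF trajectory of every sample. On $\mathcal W$, each $\ell(\cdot,z)$ takes values in $[0,1]$, and its gradient is $\beta$-Lipschitz with norm at most $L$. Here $L,\beta>0$.

The convex and S.C. cases mean that every $L_S$ has that property on $\mathcal W$. Taking $\mathcal W=\mathbb R^p$ gives the hypotheses of [7]. We allow smaller sets because a bounded convex function on all of $\mathbb R^p$ is constant.

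**Lemma 4.3.** *Under Assumption 4.2, GF is symmetric and $\alpha$-stable with*
$$\alpha=\frac{2L^2}n\int_0^Te^{-\kappa t}dt,\tag{4}$$
*where $\kappa=\gamma,\ 0,\ -\beta$ in the S.C., convex and non-convex cases respectively.*

### 4.2 Concentration of the Gap under Symmetry

The next lemma is the core of the proof.

**Lemma 4.4.** *Let $\mathcal A$ be symmetric and $\alpha$-stable, with losses in $[0,1]$. For each integer $1\le m\le n$, with probability at least $1-\delta$,*
$$G\le\sqrt{\frac k{2m}}+8k\alpha\sqrt{\ln(em)}.$$

By symmetry, $G$ is the gap at the last training point, averaged over all orders. We reveal the sample one point at a time. The increment caused by $z_j$ does not involve later points, so under the average we may evaluate it on all $n-j$ of them instead of only the last. They act as a validation set and reduce its variance from order $\alpha^2$ to order $\alpha^2/(n-j)$. Summing over $j$ gives a harmonic series.

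## 5 Main Results

### 5.1 Generalization Bound of Gradient Flow

For non-convex losses, (4) becomes uninformative after logarithmic time. However, (3) keeps $w_T$ within distance $\sqrt T$ of $w_0$, which gives a second bound.

**Lemma 5.1.** *There is an absolute constant $C$ such that, under Assumption 4.2, with probability at least $1-\delta$,*
$$G\le\sqrt{\frac k{2n}}+C\sqrt{\frac{p\ln(1+L^2T)}n}.$$

**Theorem 5.2.** *Under Assumption 4.2, with $\alpha$ as in (4), with probability at least $1-\delta$,*
$$G\le\sqrt{\frac k{2n}}+\epsilon_*,\qquad
\epsilon_*=\min\left\{8k\alpha\sqrt{\ln(en)},\ \ 13k\sqrt\alpha,\ \ C\sqrt{\frac{p\ln(1+L^2T)}n}\right\}.\tag{5}$$

### 5.2 Recovering the Loss Path Kernel Bound

**Corollary 5.3** (Theorem 5.2 of [7]). *Under Assumption 4.2, inequality (1) holds with probability at least $1-\delta$, even with $\Gamma$ deleted. The remainder $\epsilon$ is deterministic and satisfies (2) for all $n,T,\delta$, with constants depending only on $L,\beta,\gamma,p$. Moreover, the constants are independent of $p$ in:*

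1. *the S.C. rate and the first convex rate, which improve to $\tilde O(\min\{T,1/\gamma\}/n)$ and $\tilde O(T/n)$;*
2. *the second convex rate, if its constant may contain the factor $\ln(e/\delta)$;*
3. *the first non-convex rate, in the form $\tilde O(e^{\beta T/2}n^{-3/4})$, whenever it is the smaller one, that is, whenever $e^{\beta T/2}n^{-3/4}\le\sqrt{T/n}$.*

## 6 Case Study

Corollary 5.3 lets the constants in $O(\sqrt{T/n})$ depend on more than $L$ and $\beta$. We now show that this cannot be avoided.

### 6.1 Non-convex Losses in High Dimension

**Proposition 6.1.** *For every odd $n$ there is a problem satisfying Assumption 4.2 with $p=n^2$, $\mathcal W=\mathbb R^p$, $L=3$ and $\beta=12$ such that, at $T=32\sqrt n\ln n$,*
$$\mathbb P\left(G\ge\frac14-\frac{16}{\sqrt n}\right)\ge1-ne^{-n/400}.$$

Here $\Gamma\le6\sqrt{T/n}\to0$. If the non-convex constant were independent of $p$, the right side of (1) would tend to zero at $\delta=1/2$, contradicting the proposition.

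**Remark 6.2.** The argument in [7] appears to give such a constant. However, the proof of its Lemma 5.1 applies Hoeffding's inequality to one fixed kernel and then uses the result under a supremum over kernels. Proposition 6.1 shows that the dimension-free conclusion cannot be recovered by another argument.

### 6.2 Convex Losses at High Confidence

**Proposition 6.3.** *For all large fourth powers $n$ there is a convex problem satisfying Assumption 4.2 with $L=\beta=1$, and a time $T=O(n^{3/4}\ln n)$, such that*
$$\mathbb P(G\ge1/2000)>n^{-7\sqrt n}.$$

For $\delta=n^{-7\sqrt n}$, both $T/n$ and $\ln(4n/\delta)/n$ tend to zero. Under Assumption 4.2, the convex constant can therefore be independent of $p$ or of $\delta$, but not of both.

## 7 Conclusion and Future Work

The LPK bound follows from one differential inequality, one permutation identity and uniform convergence over a ball. The remainders in (2) are already large enough to make $\Gamma$ unnecessary. Explaining the observed correlation between $\Gamma$ and the gap [7] therefore calls for a theorem with smaller remainders. By Proposition 6.1, a dimension-free theorem of this kind must use more than boundedness, Lipschitz continuity and smoothness.

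# Appendices

## Limitations

Lemma 4.4 requires symmetry, so it does not cover a fixed mini-batch schedule. For $\beta>1$, we obtain the printed factor $e^{T/2}$ only with a constant depending on $p$. Our dimension-free statement uses $e^{\beta T/2}$, as the derivation in [7] does.

## A Uniform Stability of Gradient Flow

**Proof of Lemma 4.3.** The function $L_S$ ignores the order of $S$, and its flow is unique because its gradient is Lipschitz. Hence GF is symmetric.

Let $w_t,w_t'$ be the flows of samples $S,S'$ differing in one point, and put $r_t=\|w_t-w_t'\|$. In all three cases, on $\mathcal W$,
$$\langle\nabla L_S(w)-\nabla L_S(w'),w-w'\rangle\ge\kappa\|w-w'\|^2,\qquad\|\nabla L_S-\nabla L_{S'}\|\le\frac{2L}n.$$
Thus $\frac12\frac d{dt}r_t^2\le-\kappa r_t^2+\frac{2L}nr_t$, so $\dot r_t\le-\kappa r_t+\frac{2L}n$ wherever $r_t>0$. Integrating from the last zero of $r$ in $[0,T]$ gives $r_T\le\frac{2L}n\int_0^Te^{-\kappa t}dt$. Multiplying by $L$ gives (4). ∎

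## B Concentration of the Gap under Symmetry

**Proof of Lemma 4.4.** For fixed $z$, let $g_j(z)$ be the result of integrating $z_{j+1},\dots,z_n$ out of $L_\mu(\mathcal A(S))-\ell(\mathcal A(S),z)$. Put $d_j=g_j-g_{j-1}$. The functions $g_j$ and $d_j$ are determined by $z_1,\dots,z_j$ and have $\mu$-mean zero in $z$. Each $g_j$ ranges in an interval of length one, and stability gives $|d_j|\le2\alpha$.

For a function $Y$ of $S$, let $\overline Y$ be its average over the $n!$ reorderings of $S$. Since $\mathcal A$ is symmetric, $G=\overline{g_n(z_n)}$. For $i>j$, exchanging $z_i$ and $z_n$ leaves $g_j$ and $d_j$ unchanged. Therefore $\overline{g_j(z_n)}=\overline{g_j(z_i)}$ and $\overline{d_j(z_n)}=\overline{d_j(z_i)}$.

Set $r=n-m$ and expand $g_n=g_r+\sum_{j>r}d_j$. Averaging each term over its admissible indices $i$ gives
$$G=\overline H+\overline M+\overline{d_n(z_n)},\qquad
H=\frac1m\sum_{i>r}g_r(z_i),\qquad
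M=\sum_{i>r}\ \sum_{r<j<i}\frac{d_j(z_i)}{n-j}.\tag{6}$$
Every reordering of $S$ has the law of $S$. By Jensen's inequality, $\mathbb E\varphi(\overline Y)\le\mathbb E\varphi(Y)$ for every convex $\varphi$.

*The term $H$.* Given $z_1,\dots,z_r$, its summands are independent and centered. Hoeffding's lemma gives $\mathbb Ee^{\lambda\overline H}\le\mathbb Ee^{\lambda H}\le e^{\lambda^2/(8m)}$. Hence $\overline H\le\sqrt{k/(2m)}$ except with probability at most $e^{-k}$.

*The term $M$.* The outer sum consists of martingale differences for $\sigma(z_1,\dots,z_i)$, because $\int d_j\,d\mu=0$. For fixed $i$, the inner sum consists of martingale differences for $\sigma(z_i,z_1,\dots,z_j)$, because integrating $z_j$ out of $d_j(z)$ gives zero for every $z$. Apply Lemma 3.1 to both sums with $q=k+1$:
$$\|\overline M\|_q^2\le\|M\|_q^2\le k^2\sum_{r<j<i\le n}\frac{4\alpha^2}{(n-j)^2}=4k^2\alpha^2\sum_{s=1}^{m-1}\frac1s\le4k^2\alpha^2\ln(em).$$
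By Markov's inequality, $\overline M\le2ek\alpha\sqrt{\ln(em)}$ except with probability at most $e^{-k-1}$.

The last term of (6) is at most $2\alpha$. The lemma follows from $2e+2<8$ and $e^{-k}+e^{-k-1}<\delta$. ∎

**Proof of Lemma 3.1.** This argument is standard. By induction, it suffices to show that $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ when $\mathbb E[Y\mid X]=0$. We may assume $\|X\|_q>0$. Then $V_t=X+tY$ has $\|V_t\|_q\ge\|X\|_q>0$ by Jensen's inequality. The function $\phi(t)=(\mathbb E|V_t|^q)^{2/q}$ satisfies $\phi'(0)=0$. Concavity of $x^{2/q}$ and Hölder's inequality give
$$\phi''(t)\le2(q-1)\|V_t\|_q^{2-q}\,\mathbb E\big[|V_t|^{q-2}Y^2\big]\le2(q-1)\|Y\|_q^2.$$
Taylor's formula on $[0,1]$ finishes the proof. ∎

## C Proofs for the Generalization Bound

**Proof of Lemma 5.1.** By (3) and Cauchy–Schwarz, $w_T$ lies in the deterministic set $B=\{w\in\mathcal W:\|w-w_0\|\le\sqrt T\}$. By Hoeffding's lemma, Theorem 3.2 applies to $X_w=\sqrt n\,(L_\mu(w)-L_S(w))$ with $d(w,w')=\min\{1,L\|w-w'\|\}$.

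Put $a=L\sqrt T$ and $D=\min\{1,a\}$. Then $N(u)=1$ for $u\ge D$. For $u<D$, the volume bound for a maximal separated set gives $N(u)\le(1+2a/u)^p\le(3a/u)^p$. By Cauchy–Schwarz,
$$\mathbb E\sup_BX_w\le C_0\int_0^D\sqrt{p\ln(3a/u)}\,du\le C_0D\sqrt{p\ln(3ea/D)}\le2C_0\sqrt{p\ln(1+a^2)}.$$
The last step uses $\ln(1+a^2)\ge a^2\ln2$ for $a\le1$, and $(1+a^2)^4\ge3ea$ for $a\ge1$. Now apply McDiarmid's inequality to $\sup_B(L_\mu-L_S)$ and take $C=2C_0$. ∎

**Proof of Theorem 5.2.** The three entries of $\epsilon_*$ are deterministic, so it suffices to prove each bound separately. The first is Lemma 4.4 with $m=n$, which applies by Lemma 4.3. The third is Lemma 5.1.

The second is trivial if $\alpha>1$, since $G\le1$. Otherwise take $m=\min\{n,\lceil1/\alpha\rceil\}$ in Lemma 4.4. Then $1/m\le1/n+\alpha$ and $\ln(em)\le m\le2/\alpha$, so
$$G\le\sqrt{k/(2n)}+\sqrt{k\alpha/2}+8k\sqrt{2\alpha}\le\sqrt{k/(2n)}+13k\sqrt\alpha.\qquad∎$$

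**Proof of Corollary 5.3.** We have $\Gamma\ge0$ and
$$3\sqrt{\frac{\ln(4n/\delta)}{2n}}\ge\sqrt{\frac k{2n}}+\sqrt{\frac{2\ln n}n}.$$
So (5) implies (1), with or without $\Gamma$, for $\epsilon=\big(\epsilon_*-\sqrt{2\ln n/n}\big)_+$. It remains to compare rates.

*The rate $\sqrt{T/n}$.* In every case, the third entry of (5) gives $\epsilon\le CL\sqrt{pT/n}$. In the convex case $\alpha=2L^2T/n$, so the second entry also gives $\epsilon\le13kL\sqrt{2T/n}$. This proves item 2.

*The S.C. and first convex rates.* The first entry gives $\epsilon=\tilde O(\alpha)$. Item 1 follows from (4) and $\min\{T,1/\gamma\}\le\sqrt{T/\gamma}$.

*The first non-convex rate.* If $\epsilon>0$, then $2\ln n<C^2p\ln(1+L^2T)$. Hence
$$\epsilon\le CL\sqrt{pT}\;n^{1/4}\,n^{-3/4}\le CL\sqrt{pT}\,(1+L^2T)^{C^2p/8}\,n^{-3/4}.$$
This is $O(e^{cT}n^{-3/4})$ for every fixed $c>0$, including $c=1/2$ and $c=\beta/2$. All of (2) is now proved.

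For item 3, suppose $e^{\beta T/2}\le\sqrt T\,n^{1/4}$. Squaring and using $T\le\frac2\beta e^{\beta T/2}$ gives $e^{\beta T/2}\le2\sqrt n/\beta$, so $T=O(\ln(en))$. Therefore
$$\alpha\le\frac{2L^2e^{\beta T}}{\beta n}\le\frac{2L^2}\beta\sqrt T\,e^{\beta T/2}n^{-3/4}=\tilde O(e^{\beta T/2}n^{-3/4}),$$
and $\epsilon=\tilde O(\alpha)$ gives the claim. ∎

## D Proofs for Case Study

### D.1 Non-convex Losses in High Dimension

**Proof of Proposition 6.1.** Let $\mu$ be uniform on $\{\pm1\}^p$ with $p=n^2$, and let $w_0=0$. Put $R=4\sqrt n$, $a=\sqrt{R/p}$ and $\theta_j=w_j/a$, where $j$ indexes coordinates. Define
$$Q=a^2\sum_j\cos^2\theta_j,\qquad F_z=a^2\sum_jz_j\sin\theta_j,\qquad P_z=Q+F_z^2,$$
$$\ell(w,z)=\frac14\left[1+\frac{Q-F_z}R+(1-P_z)_+^2\right].$$
The middle term drives each coordinate toward the majority sign of the sample. The last term will vanish on training points and be close to one on fresh points.

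*Regularity.* Since $0\le Q\le R$ and $|F_z|\le R$, the loss lies in $[0,1]$. Differentiation gives
$$\|\nabla F_z\|^2=Q,\qquad\|\nabla Q\|^2\le4Q,\qquad\|\nabla^2F_z\|\le1,\qquad\|\nabla^2Q\|\le2.$$
So $(Q-F_z)/R$ is $\frac32$-Lipschitz and $\frac34$-smooth. On $\{P_z\le1\}$ we have $\|\nabla P_z\|\le4$ and $\|\nabla^2P_z\|\le6$, so $(1-P_z)_+^2$ is $8$-Lipschitz and $44$-smooth on $\mathbb R^p$. Thus $L=3$ and $\beta=12$ suffice.

*A likely event.* Let $\bar z_j=\frac1n\sum_iz_{ij}$ and $s_j=\operatorname{sign}\bar z_j$. As $n$ is odd, $|\bar z_j|\ge1/n$. For fixed $i$, the signs $z_{ij}s_j$ are independent over $j$. By symmetry and Hölder's inequality, their mean is
$$\mathbb E|\bar z_j|\ge\frac{(\mathbb E\bar z_j^2)^{3/2}}{(\mathbb E\bar z_j^4)^{1/2}}\ge\frac1{\sqrt{3n}}.$$
Since $\frac12(\frac1{\sqrt3}-\frac12)^2>\frac1{400}$, Hoeffding's inequality and a union bound show that, with probability at least $1-ne^{-n/400}$,
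$$a^2\sum_jz_{ij}s_j\ge2\quad\text{for all }i.\tag{7}$$
Assume (7) from now on.

*The trajectory.* First omit the last term of the loss. Along the resulting flow, $y_j=s_j\sin\theta_j$ solves
$$\dot y_j=\frac{(1-y_j^2)(2y_j+|\bar z_j|)}{4R},\qquad y_j(0)=0,$$
and hence stays in $[0,1)$. By (7),
$$F_{z_i}=a^2\sum_jz_{ij}s_jy_j\ge2-a^2\sum_j(1-y_j)\ge2-Q.$$
Thus $Q\ge1$ or $F_{z_i}\ge1$, and in either case $P_{z_i}\ge1$. The omitted term and its gradient therefore vanish along this path at every training point. By uniqueness, this path is the GF of the full loss.

The equation for $y_j$ gives $\frac d{dt}\ln\frac{y_j+1/n}{1-y_j}\ge\frac1{4R}$. At $T=8R\ln n$, it follows that $1-y_j\le2/n$, so $Q\le16/\sqrt n$.

*The gap.* For fresh $z$, we have $\mathbb E_zF_z=0$ and $\mathbb E_zF_z^2\le R^2/p=16/n$. Also $\frac1n\sum_iF_{z_i}=a^2\sum_j|\bar z_j|y_j\ge0$. Using $(1-x)_+^2\ge1-2x$,
$$4G\ge\mathbb E_z(1-P_z)_+^2\ge1-\frac{32}{\sqrt n}-\frac{32}n\ge1-\frac{64}{\sqrt n}.\qquad∎$$

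### D.2 Convex Losses at High Confidence

**Proof of Proposition 6.3.** Let $n=b^4$ for an integer $b\ge2$. Put $N=n^2$ and $\lambda=(b-1)/n$, and let $\mu$ be uniform on $\{1,\dots,N\}$.

*A rare event.* Following the Gilbert–Varshamov argument, take a maximal family $\mathcal C$ of $n$-element subsets with $|c\setminus c'|\ge2b^2$ for distinct $c,c'$. Every $n$-element subset is within $2b^2$ swaps of a member of $\mathcal C$. At most $(nN)^{2b^2}=n^{6\sqrt n}$ subsets are this close to a given member. The sample has distinct points with probability at least $1/2$, and is then a uniform $n$-element subset. Hence
$$\mathbb P\big(\{z_1,\dots,z_n\}\in\mathcal C\big)\ge\tfrac12n^{-6\sqrt n}>n^{-7\sqrt n}.$$

*The loss.* Write $w=(u,v)\in\mathbb R^N\times\mathbb R^{\mathcal C}$ and set $w_0=0$. Let $a_c=(\mathbf 1_c/b,\frac{19}{32}e_c)$, where $\mathbf 1_c$ is the indicator vector of $c$ and $e_c$ is a standard basis vector. Define
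$$\Phi(w)=\frac{\|w\|^2}2+\frac1{16}-\frac1{16}\sum_{c\in\mathcal C}(1-\|w-a_c\|^2)_+^2,$$
$$\ell(w,z)=\frac1{10}\Big[\lambda\Phi(w)+\frac{(1-u_z)^2}2+\sum_{c\not\ni z}v_c^2\Big].$$
The points $a_c$ are at least $2$ apart, so at most one summand in $\Phi$ is nonzero at any point. Each summand is $4$-Lipschitz and $8$-smooth. Therefore $\Phi$ is $\frac12$-strongly convex and $\frac32$-smooth, and $0\le\Phi-\frac12\|w\|^2\le\frac1{16}$. In particular, $\ell$ is convex and $1$-smooth.

*The domain.* Let
$$\mathcal W=\{w:\ \lambda\|w\|^2\le2,\ \|u\|_\infty\le2,\ \|v\|\le2\}.$$
Every trajectory satisfies the first constraint, because $\frac\lambda2\|w_t\|^2\le10L_S(w_t)\le10L_S(0)\le1$. Where $|u_z|\ge2$ or $\|v\|\ge2$, the sum in $\Phi$ vanishes locally, and the flow strictly decreases $|u_z|$ or $\|v\|$ respectively. So all trajectories stay in $\mathcal W$. Bounding the three terms of $\ell$ separately gives $0\le\ell\le1$ and $\|\nabla\ell\|\le1$ on $\mathcal W$.

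*The gap.* Suppose the sample forms a set $c\in\mathcal C$, and let $w^*=(\mathbf 1_c/b,\frac3{32}e_c)$. Then $w^*-a_c=(0,-\frac12e_c)$, so
$$\nabla\Phi(w^*)=w^*+\tfrac3{16}(w^*-a_c)=(\mathbf 1_c/b,0).$$
Since $\lambda/b=(1-1/b)/n$, we get $\nabla L_S(w^*)=0$. The function $L_S$ is $\lambda/20$-strongly convex, so the flow converges to $w^*$, and $w^*\in\mathcal W$. At $T=20\lambda^{-1}\ln n=O(n^{3/4}\ln n)$,
$$\|w_T-w^*\|\le\|w^*\|/n\le(b+1)/n.$$
The loss $\ell(w^*,z)$ is constant on $c$ and larger by at least $\frac1{10}(\frac3{32})^2$ outside $c$. As $\mu(c)=1/n$,
$$G\ge\Big(1-\frac1n\Big)\frac9{10240}-\frac{2(b+1)}n\ge\frac1{2000}$$
for all large $n$. ∎
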